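# How often does the weighted Glivenko–Cantelli theorem for uniform spacings fail?

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $T_n$ be $n^\alpha$ times a weighted $L^r$-distance between the empirical distribution function of the transformed uniform spacings and its limit. Here $0\le\alpha<\frac12$, $0<r\le\infty$, and the weights obey the monotonicity condition of Einmahl and van Zuijlen (1992). We give a necessary and sufficient condition for $T_n\to0$ a.s., and then ask for what proportion of the sample sizes $T_n$ can be large. Under a weak-law condition on the weights, we compute the almost sure limit superior of this proportion over the windows $[n,n+n\ell(n)/\log n]$, for every non-decreasing $\ell$ with $0\le\ell\le\log$. For almost sure convergence in natural density, the known asymmetry between the tails is reversed: the large spacings require only the weak-law condition, while the small spacings require as much as for full convergence. We also show that the largest spacings obey their Poisson and Gumbel limit laws along almost every sample path, with ordinary arithmetic means. Over the above windows this holds if and only if $\ell(n)/\log\log n\to\infty$.

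**Keywords:** Almost sure limit theorem, Cramér–von Mises statistic, Erdős–Rényi law, maximal spacing, natural density, weighted empirical process.

## 1. Introduction and main results

Let $U_1,U_2,\dots$ be independent and uniformly distributed on $(0,1)$. At stage $n\ge2$ the points $U_1,\dots,U_{n-1}$ cut the unit interval into spacings of lengths $D_{1,n},\dots,D_{n,n}$, the largest of which is denoted by $M_n$. The empirical distribution function of the transformed spacings is
$$\hat F_n(t)=n^{-1}\#\{i:1-e^{-nD_{i,n}}\le t\},\qquad 0<t<1 .$$

Fix $0\le\alpha<\frac12$ and $0<r\le\infty$, and put $\gamma=1-\alpha$. Throughout, $q,\tilde q:(0,1]\to(0,\infty)$ are bounded functions for which
$$\phi(t)=\big(t^{\gamma+1/r}/q(t)\big)^{1/\gamma}\quad\text{and}\quad\tilde\phi(t)=\big(t^{\gamma+1/r}/\tilde q(t)\big)^{1/\gamma}\quad\text{are non-decreasing.}\tag{1.1}$$
We study
$$T_n=n^\alpha\left(\int_0^1\left(\frac{|\hat F_n(t)-t|}{q(t)\tilde q(1-t)}\right)^r dt\right)^{1/r},\tag{1.2}$$
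read as a supremum when $r=\infty$. Three conditions on the weights will occur:
$$\psi(0+)=0\ \text{ and, if }\alpha=0\text{ and }r<\infty,\ \int_0^1\psi(t)^r\,\frac{dt}t<\infty,\qquad\text{for }\psi=\phi,\tilde\phi;\tag{W}$$
$$\int_0^1\phi(t)\,\frac{dt}t<\infty;\tag{L}$$
$$\int_0^1\log(1/t)\,\tilde\phi(t)\,\frac{dt}t<\infty .\tag{R}$$
In this notation the known results read as follows.

**Theorem** (Einmahl and van Zuijlen, 1992). *For $r=\infty$, $T_n\to0$ a.s. if and only if* (L) *and* (R) *hold. For $\alpha=0$ and $r<\infty$, $T_n\to0$ in probability if and only if* (W) *holds, and $T_n\to0$ a.s. if*
$$\int_0^1\phi(t)^{r/(r+1)}\frac{dt}t<\infty\quad\text{and}\quad\int_0^1\big(\log(1/t)\tilde\phi(t)\big)^{r/(r+1)}\frac{dt}t<\infty.\tag{1.3}$$

The logarithm in (R) has no counterpart for i.i.d. observations. It suggests that the large spacings behave worse than the small ones. However, (R) only concerns whether $T_n$ is large infinitely often. We ask *how often* it is large, and find that by this measure the large spacings behave better.

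We first settle whether there are infinitely many failures at all. This is new for $r<\infty$.

**Theorem 1.** *If* (W), (L) *and* (R) *hold, then $T_n\to0$ a.s. If one of them fails, then $\limsup_{n\to\infty}T_n=\infty$ a.s.*

**Remark 1.** Let $\alpha=0$ and $r<\infty$. For $q\equiv1$ and $\tilde q(t)=t^{1+1/r}(\log(e/t))^a$, the exact condition is $a>\max(2,1/r)$, whereas (1.3) requires $a>2+1/r$. In general, (W) and (1.1) imply that $\tilde\phi(t)^r\log(1/t)$ is bounded. Hence for $r\le\frac12$ condition (W) implies (L) and (R), so the weak and strong laws coincide. The example with $a=2$ shows that this fails for every $r>\frac12$.

To count failures, let $\ell$ be a non-decreasing function on $[1,\infty)$ with $0\le\ell(x)\le\log x$, and define the windows
$$J_n=\{m\in\mathbb N:\ n\le m\le n+n\ell(n)/\log n\}.$$
They range from $J_n=\{n\}$ to $J_n=\{n,\dots,2n\}$. With $\inf\emptyset=\infty$, put
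$$\theta^*=\inf\Big\{\theta>0:\int_0^1\log(1/t)\,\tilde\phi(t)\,e^{-\theta\ell(1/t)}\,\frac{dt}t<\infty\Big\}.\tag{1.4}$$

**Theorem 2.** *If* (W) *and* (L) *hold, then almost surely, for every $\varepsilon>0$,*
$$\limsup_{n\to\infty}\frac{\#\{m\in J_n:T_m>\varepsilon\}}{\#J_n}=\min(1,\theta^*).\tag{1.5}$$
*If* (L) *fails, the left side of* (1.5) *equals $1$ a.s., for every $\ell$ and $\varepsilon$.*

**Remark 2.** Assume (W) and (L), with $\tilde\phi(t)=(\log(e/t))^{-a}$ and $0<a<2$. For $\ell(x)\sim c\log\log x$ we get $\theta^*=(2-a)/c$. The lower bound in (1.5) will be obtained from unbroken runs of failures. So if $\varrho_n$ is the number of consecutive sample sizes $m=n,n+1,\dots$ with $T_m>\varepsilon$, then
$$\limsup_{n\to\infty}\frac{\varrho_n\log n}{n\log\log n}=2-a\quad\text{a.s.}$$

Our last theorem concerns the largest spacings themselves and the boundary case $\tilde\phi(0+)>0$. Put
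$$X_{i,n}=ne^{-nD_{i,n}},\qquad \xi_n=\sum_{i=1}^n\delta_{X_{i,n}} .$$
We regard $\xi_n$ as a point measure on $[0,\infty)$ and use the vague topology. Let $\Pi$ be a Poisson process of unit intensity on $[0,\infty)$. For $A\subset(0,\infty)$ write $\|g\|_A=(\int_A|g(x)|^r\,dx/x)^{1/r}$, or $\sup_A|g|$ if $r=\infty$. The *window laws* of a sequence $(Z_m)$ are the random probability measures $(\#J_n)^{-1}\sum_{m\in J_n}\delta_{Z_m}$.

**Theorem 3.** *Suppose that $\ell(n)/\log\log n\to\infty$. Then the following hold almost surely.*

(a) *The window laws of $(\xi_m)$ converge weakly to the law of $\Pi$, and those of $(mM_m-\log m)$ converge weakly to the standard Gumbel law.*

(b) *Assume that $\alpha>0$ or $r=\infty$, that* (L) *holds, and that $\tilde\phi(0+)>0$. Then the window laws of $(T_m)$ converge weakly to the law of*
$$\frac{\tilde\phi(0+)^\gamma}{q(1-)}\,\big\|x^{-\gamma}(\Pi[0,x)-x)\big\|_{(0,\infty)} .$$

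*If instead $\liminf\ell(n)/\log\log n<\infty$, then each of these convergence statements fails almost surely.*

**Corollary 1.** (a) *The sets $\{n:T_n>\varepsilon\}$, $\varepsilon>0$, almost surely all have natural density zero if and only if* (W) *and* (L) *hold. If* (L) *fails, they almost surely all have upper density one.*

(b) *Almost surely, for all real $v$,*
$$\lim_{n\to\infty}\frac1n\#\{2\le m\le n:\ mM_m-\log m\le v\}=\exp(-e^{-v}).\tag{1.6}$$

**Discussion of the results.** Corollary 1(a) is the reversal mentioned in the abstract. For example, let $r=\infty$ and $\phi=\tilde\phi=(\log(e/t))^{-a}$. Almost sure convergence requires $a>1$ in the left tail and $a>2$ in the right tail. Almost sure convergence in density requires $a>1$ in the left tail and only $a>0$ in the right tail.

Both effects have the same cause. A very small spacing keeps its influence while the sample size doubles, whereas a very large one is split after about $n/\log n$ steps. Each doubling therefore gives the right tail about $\log n$ nearly independent trials. This produces more failures, but it also produces a law of large numbers.

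For the i.i.d. theory behind Theorem 1, see Lai (1974), Wellner (1977) and Andersen, Giné and Zinn (1988). For the use of quasi-Banach function norms in that setting, see Norvaiša (1994). The sufficiency part of Theorem 1 is a short deduction from the bounds of Einmahl and van Zuijlen (1988).

The distributional limits in Theorem 3 are classical for $M_n$ (see Pyke, 1965). For weighted suprema they are due to Csörgő and Horváth (1986). Almost sure envelopes for $M_n$ were found by Devroye (1981) and Deheuvels (1982). The closest work on the time scale $n/\log n$ is Penrose (2026), who shows in any dimension that the maximal spacing changes asymptotically $\frac12\log^2n$ times up to stage $n$. We know of no earlier result on the proportion of sample sizes at which these statistics lie in a given set.

Almost sure limit theorems for i.i.d. extremes (Fahrner and Stadtmüller, 1998; Cheng, Peng and Qi, 1998) use logarithmic means. Arithmetic means as in (1.6) are impossible there: since $\min_{i\le m}U_i$ is monotone and $\liminf m\min_{i\le m}U_i=0$ a.s., the set $\{m:m\min_{i\le m}U_i\le\delta\}$ has upper density one for every $\delta>0$. The threshold in Theorem 3 is of the type discovered by Erdős and Rényi (1970).

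## 2. Proofs of the results

We begin with a reduction and three lemmas, which yield Theorem 1. Theorems 2 and 3 also need an exponential inequality for averages over the sample size (Lemma 4). The letter $C$ denotes finite positive constants that may change from line to line.

Put $N_n(x)=\xi_n[0,x)$ and $N_n^L(x)=n\hat F_n(x/n)$, and define
$$S_n^R=\big\|\tilde\phi(x/n)^\gamma x^{-\gamma}(N_n(x)-x)\big\|_{(0,n/2]}.$$
Define $S_n^L$ in the same way from $\phi$ and $N_n^L$. Both weights are bounded away from $0$ and $\infty$ on $[\frac12,1]$. The substitutions $x=nt$ and $x=n(1-t)$ therefore give
$$C^{-1}(S_n^L+S_n^R)\le T_n\le C(S_n^L+S_n^R).\tag{2.1}$$

We use the following result of Einmahl and van Zuijlen (1988). It is stated as (1.4) and (1.6) in their 1992 paper; we take exponent $\frac12$ and $a_n=b_n/n$. If $b_n\downarrow0$ and $\sum b_n(\log n)/n<\infty$, then
$$\sup_{0<x<n}(b_n/x)^{1/2}|N_n(x)-x|\to0\quad\text{a.s.}\tag{2.2}$$
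The same holds for $N_n^L$ if $b_n\downarrow0$ and $\sum b_n/n<\infty$. (Their side condition $b_n\log n\to0$ is then automatic.) In particular, almost surely, for all large $n$,
$$|N_n(x)-x|\vee|N_n^L(x)-x|\le\sqrt x\,\log^2n,\qquad0<x<n.\tag{2.3}$$

As in their 1992 paper, we pass between integrals and series by a change of variables. If $\chi\ge0$ is bounded and non-decreasing, $c>0$ and $j\in\{0,1\}$, then
$$\int_0^1(\log(1/t))^j\chi(t)\frac{dt}t,\qquad\sum_n\frac{(\log n)^j}n\chi(n^{-c}),\qquad\sum_kk^j\chi(2^{-ck})\tag{2.4}$$
are finite or infinite together.

Fix $\beta\in(\frac12,\gamma)$, put $y_n=\exp\sqrt{\log n}$, and for $0<b\le1$ define
$$H_n(b)=\sup_{b\le x\le y_n}(b/x)^\beta|N_n(x)-x| .$$
If (2.3) holds, $H_n(b)\le1$ and $b\le B\le y_n$, then direct integration gives
$$\begin{aligned}\|x^{-\gamma}(N_n(x)-x)\|_{(B,y_n]}&\le Cb^{-\beta}B^{\beta-\gamma},\\ \|x^{-\gamma}(N_n(x)-x)\|_{(y_n,n/2]}&\le Cy_n^{1/2-\gamma}\log^2n\to0 .\end{aligned}\tag{2.5}$$

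**Lemma 1.** (a) *Let $\tilde\phi$ satisfy* (W). *There are constants $\varepsilon_n\to0$ such that, for large $n$,* (2.3) *and $H_n(b)<1-b$ imply*
$$S_n^R\le C\big(\tilde\phi(n^{-1/2})/b\big)^\gamma+\varepsilon_n .$$

(b) *For any $\tilde\phi$ as in* (1.1), *if $0<c\le\frac14$ and $N_n(c+)\ge1$, then $S_n^R\ge C^{-1}(\tilde\phi(c/n)/c)^\gamma$.*

*Both statements also hold with $\phi$, $N_n^L$, $S_n^L$ in place of $\tilde\phi$, $N_n$, $S_n^R$.*

**Proof.** (a) Taking $x=b$ in $H_n(b)$ shows that $N_n(b)<1$, so $N_n$ vanishes on $(0,b]$. This range contributes at most $\|\tilde\phi(x/n)^\gamma x^\alpha\|_{(0,1]}$, which tends to zero by (W). On the remaining range use (2.5) with $B=b$. Here $\tilde\phi(x/n)\le\tilde\phi(n^{-1/2})$ for $x\le y_n$, and $\tilde\phi$ is bounded.

(b) On $(c,2c]$ we have $N_n(x)-x\ge\frac12$. □

The next lemma produces large spacings that live unusually long. For $z_k=0$ it is a version of the result on $M_n$ in Einmahl and van Zuijlen (1988).

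**Lemma 2.** *Let $0<c_k\le1$ and $z_k\ge0$ satisfy $\sum kc_ke^{-z_k}=\infty$. Then almost surely there are infinitely many $k$ with $c_k\ge k^{-3}$ and the following property. For some integer $n$, the interval $[n,n+nz_k/\log n]$ lies in $[2^k,2^{k+1}]$, and $\min_iX_{i,m}\le c_k$ for all integers $m$ in it.*

**Proof.** We consider only those $k$ with $c_ke^{-z_k}\ge k^{-3}$. The series still diverges over these $k$, and both $z_k$ and $\log(1/c_k)$ are $O(\log k)$.

Put $n_k=2^k$ and condition on the spacings at stage $n_k$. Take a spacing of length $d$ with $X=n_ke^{-n_kd}\in[n_k^{0.1},n_k^{0.4})$, and set
$$n=\lceil d^{-1}\log(2n_k/c_k)\rceil,\qquad n'=\lceil n(1+z_k/\log n_k)\rceil .$$
Since $0.6\log n_k<n_kd\le0.9\log n_k$, we have $n_k\le n\le n'\le2n_k$ for large $k$. If the spacing is not split by stage $n'$, then for $n\le m\le n'$ its value $me^{-md}$ is at most $2n_ke^{-nd}\le c_k$, as required.

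Uniformly in the choice of the spacing, $n'd=\log(2n_k/c_k)+z_k+o(1)$. The conditional probability that it is not split is therefore
$$(1-d)^{n'-n_k}=(1+o(1))\frac{c_ke^{-z_k}}{2X}.$$
By (2.3), each interval $[x,2x)\subset[n_k^{0.1},n_k^{0.4})$ eventually contains at least $x/2$ of the values $X$. So the sum $\mu_k$ of these conditional probabilities is eventually at least $C^{-1}kc_ke^{-z_k}$.

The survival events are pairwise negatively correlated, because $1-d_1-d_2\le(1-d_1)(1-d_2)$. By the second moment inequality, at least one of them occurs with conditional probability at least $\mu_k/(1+\mu_k)$. These bounds have a divergent sum almost surely, and the events are determined by stage $n_{k+1}$. Lévy's conditional Borel–Cantelli lemma completes the proof. □

**Lemma 3.** *Suppose that* (L) *fails and let $K>1$. Almost surely there are infinitely many $n$ such that $T_m>K$ for all $m\in(n,Kn]$.*

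**Proof.** The first step is a lower-class argument for the minimal spacing; compare Devroye (1982). Put $c_n=\delta\phi(n^{-2})$, where $\delta>0$ and $K^2\delta\phi(1)\le\frac14$. By (2.4), $\sum c_n/n=\infty$, and this remains true if we keep only those $n$ with $c_n\ge n^{-1/2}$.

By (2.3), eventually at least $n/3$ spacings at stage $n$ exceed $1/n$. So $U_n$ creates a spacing of length at most $c_n/n^2$ with conditional probability at least $c_n/(3n)$. By Lévy's lemma this happens for infinitely many of the retained $n$.

The minimal spacing never increases. Hence for such an $n$ and $n<m\le Kn$ we have $N_m^L(K^2c_n)\ge1$. Since $K^2c_n/m\ge n^{-2}$, Lemma 1(b) and (2.1) give $T_m\ge C^{-1}(K^2\delta)^{-\gamma}$. This exceeds $K$ if $\delta$ is small. □

**Proof of Theorem 1.** Assume (W) and (R), and put $b_n=K\tilde\phi(n^{-1/2})$. By (2.4) we may apply (2.2), and since $\beta>\frac12$ it gives $H_n(b_n)\to0$ a.s. Lemma 1(a) yields $\limsup S_n^R\le CK^{-\gamma}$. As $K$ is arbitrary, $S_n^R\to0$ a.s. In the same way,
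$$S_n^L\to0\ \text{ a.s. if (L) holds and }\phi\text{ satisfies (W).}\tag{2.6}$$
By (2.1), the first assertion follows.

If (L) fails, use Lemma 3. If (R) fails, apply Lemma 2 with $z_k=0$ and $c_k=\delta\tilde\phi(4^{-k})$, where $\delta\tilde\phi(1)\le\frac14$. For large $k$, the inequalities $c_k\ge k^{-3}$ and $m\le2^{k+1}$ imply $c_k/m\ge4^{-k}$. So at the stages $m$ provided by the lemma, Lemma 1(b) gives
$$T_m\ge C^{-1}\delta^{-\gamma}.\tag{2.7}$$
Now let $\delta\downarrow0$.

Finally, suppose that (L) and (R) hold but (W) fails. Then $\alpha=0$, $r<\infty$, and one of the integrals in (W) diverges. Since $N_n$ and $N_n^L$ vanish near zero, $T_n=\infty$ for all $n$. □

We now come to the main estimate. Write $\operatorname{av}_Iv_m$ for the average of $v_m$ over the integers $m\in I$, and $\xi(g)=\int g\,d\xi$. The *duration* of an interval with endpoints $n<n'$ is $(n'-n)(\log n)/n$.

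**Lemma 4.** *Let $0<\eta\le(1-\beta)/6$. Let $I=[n,n')$ have integer endpoints and duration $h\in[1,\sqrt{\log n}]$. For $\theta>0$, $b>0$ and $0<\kappa\le1-6\eta$, put*
$$\pi=\frac{\exp(C\kappa^2bh)-1}{\cosh(\kappa\theta h)-1}+Cn^{-\eta}.$$
*For a suitable $C=C(\beta,\eta)$ and all $n\ge n_0$, the following hold.*

(a) *If $b\le1$, then*
$$P\big(\operatorname{av}_I\min(1,H_m(b))>\theta+C\sqrt b+\varepsilon_n\big)\le\pi .$$

(b) *If $g\ge0$ is Lipschitz on $[0,\infty)$ and vanishes on $[b,\infty)$, then*
$$P\big(|\operatorname{av}_Ie^{-\xi_m(g)}-Ee^{-\Pi(g)}|>\theta+\varepsilon_n\big)\le\pi .$$

*Here $n_0$ and the sequence $\varepsilon_n\to0$ depend only on $\beta$ and $\eta$, and in* (b) *also on $g$ and $b$.*

**Proof.** Put $\lambda=\log n$ and $\rho=1+n^{-1/4}$. Note that $\eta<\frac1{12}$.

*Step 1: independent intervals.* Take $n$ intervals whose lengths $E_1,\dots,E_n$ are independent standard exponential variables, with sum $\Sigma$. In each interval, independently, let cut points arrive as a Poisson process with unit rate per unit length and per unit time. Let $m(u)$ be the total number of pieces at time $u$.

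Lay the intervals end to end and divide all lengths by $\Sigma$. The successive configurations then have the joint law of the uniform spacings at stages $n,n+1,\dots$, and we identify them with these. The time spent at stage $m$ is $e_m/\Sigma$, where the $e_m$ are independent standard exponential variables, independent of the $E_i$ and of the configurations.

To a piece of length $z$ at time $u$ assign the *position* $n(1+u)e^{-(1+u)z}$. At time $u$, a single interval consists of a geometric number of pieces, with mean $1+u$. Given their number, the pieces have independent exponential lengths of rate $1+u$. (Superpose the cuts with a unit-rate Poisson process whose first point ends the interval.) Consequently,
$$\text{the positions of the pieces of one interval have mean measure }dx/n\text{ on }(0,n).\tag{2.8}$$

We use the time variable $s=\lambda u\in[0,h]$. Call a piece *large* if its position is less than $n^\eta$. Since $u\le\lambda^{-1/2}$, a large piece is longer than $(1-2\eta)\lambda$ once $n$ is large. An interval with $E_i\le(1+\eta)\lambda$ has at most one piece of such length. Let $Y_i(s)$ be the position of its large piece. Put $Y_i(s)=\infty$ if there is none, or if $E_i>(1+\eta)\lambda$. The processes $Y_1,\dots,Y_n$ are i.i.d.

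*Step 2: the influence of one interval.* Put $w(x)=\min(1,(b/x)^\beta)$, with $w(\infty)=0$, and
$$\zeta_i=\int_0^hw(Y_i(s))\,ds,\qquad\Psi(y)=e^{\kappa y}-1-\kappa y .$$
We claim that
$$E\Psi(\zeta_1+E\zeta_1)\le C\kappa^2bh/n.\tag{2.9}$$
Write $w_s=w(Y_1(s))$. Integrating twice gives
$$\Psi(\zeta_1)=\kappa^2\iint_{0<s<s'<h}w_sw_{s'}\exp\Big(\kappa\int_{s'}^hw_v\,dv\Big)\,ds'\,ds .\tag{2.10}$$

If $E_1\le(1+\eta)\lambda$, every large piece of $[0,E_1]$ contains the segment $[3\eta\lambda,(1-2\eta)\lambda]$. In $s$-time this segment is cut at rate $1-5\eta$, and after such a cut $w_s$ stays zero. Since $w\le1$, the conditional expectation of the exponential in (2.10), given the past at time $s'$, is at most
$$\frac{1-5\eta}{1-5\eta-\kappa}\le\frac1\eta\qquad\text{on }\{w_{s'}>0\}.$$

On $\{w_s>0\}$, any later large piece is part of the present one. Hence $Y_1(s')\ge Y_1(s)e^{-(1+\eta)(s'-s)}$. Also, $w_{s'}>0$ requires the segment to remain uncut during $(s,s']$. Therefore
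$$E\,w_sw_{s'}\le e^{-a(s'-s)}Ew_s^2,\qquad a=1-5\eta-\beta(1+\eta)>0 .$$
By (2.8) and $\beta>\frac12$, we have $Ew_s^2\le n^{-1}\int_0^\infty w(x)^2dx=Cb/n$. So (2.10) gives $E\Psi(\zeta_1)\le C\kappa^2bh/n$.

With $c=E\zeta_1$ we have $\kappa^2c^2\le2E\Psi(\zeta_1)\le1$ for large $n$. The identity
$$\Psi(y+c)=e^{\kappa c}\Psi(y)+\kappa y(e^{\kappa c}-1)+\Psi(c)$$
then gives $E\Psi(\zeta_1+c)\le9E\Psi(\zeta_1)$. This proves (2.9).

*Step 3: concentration.* Let $N_s^*(x)=\#\{i:Y_i(s)<x\}$. In cases (a) and (b), respectively, put
$$f_s=\min\Big(1,\sup_{b/\rho\le x\le n^\eta}\Big(\frac b{\rho x}\Big)^\beta|N_s^*(x)-x|\Big),\qquad f_s=\exp\Big(-\sum_ig(Y_i(s))\Big),$$
and let $F=\int_0^hf_s\,ds$. In both cases, deleting a point at $x$ changes $f_s$ by at most $w(x)$. So if $F^{(i)}$ is computed without $Y_i$, then $|F-F^{(i)}|\le\zeta_i$.

We use the martingale decomposition of Yurinskii (1974). Let $\mathcal G_i=\sigma(Y_1,\dots,Y_i)$. Then $F-EF=\sum_id_i$, where
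$$d_i=E(F-F^{(i)}\mid\mathcal G_i)-E(F-F^{(i)}\mid\mathcal G_{i-1}),\qquad|d_i|\le\zeta_i+E\zeta_i .$$
By (2.9), $E(e^{\pm\kappa d_i}\mid\mathcal G_{i-1})\le1+C\kappa^2bh/n$. Hence $E\cosh(\kappa(F-EF))\le\exp(C\kappa^2bh)$, and Markov's inequality gives
$$P(|F-EF|\ge\theta h)\le\frac{\exp(C\kappa^2bh)-1}{\cosh(\kappa\theta h)-1}.\tag{2.11}$$

*Step 4: the means.* Let $\nu_s(dx)=nP(Y_1(s)\in dx)$ on $(0,n^\eta)$. By (2.8), $\nu_s$ is dominated by Lebesgue measure. The missing mass is at most
$$\frac n{(1-2\eta)\lambda}\,E\big(E_1;\,E_1>(1+\eta)\lambda\big)\le2n^{-\eta}.$$
In case (b) it follows that, uniformly in $s$,
$$Ef_s=\Big(1-n^{-1}\int(1-e^{-g})\,d\nu_s\Big)^n\to Ee^{-\Pi(g)}.\tag{2.12}$$

In case (a), apply Doob's inequality to the martingale $(G_n(t)-t)/(1-t)$, where $G_n$ is the empirical distribution function of $n$ i.i.d. uniform variables. It gives
$$E\sup_{x\le v}|N_s^*(x)-\nu_s(0,x)|\le C\sqrt v,\qquad v\le n^\eta .$$
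Splitting $[b/\rho,n^\eta]$ dyadically, we obtain
$$Ef_s\le C\sum_{j\ge0}2^{-j\beta}(2^{j+1}b)^{1/2}+2n^{-\eta}\le C\sqrt b+2n^{-\eta}.\tag{2.13}$$

*Step 5: return to the spacings.* Let $v_m\in[0,1]$ be the quantity averaged in (a) or (b). By the inequalities of Markov, Chebyshev and Kolmogorov, the following hold outside an event of probability at most $Cn^{-\eta}$:
$$\max_iE_i\le(1+\eta)\lambda,\qquad\#\{i:E_i>(1-2\eta)\lambda\}\le n^{3\eta},\qquad|\Sigma-n|\le n^{2/3},$$
$$\max_{j\le n}\Big|\sum_{m=n}^{n+j-1}(e_m-1)\Big|\le n^{2/3},\qquad\Big|\sum_{m\in I}v_m(e_m-1)\Big|\le n^{2/3}.$$
Assume that they hold. Since $\#I=nh/\lambda$, the process $m(u)$ leaves $I$ at time $h/\lambda+O(n^{-1/3})$. The integral of $v_{m(u)}$ up to that time is
$$\Sigma^{-1}\sum_{m\in I}v_me_m=n^{-1}\sum_{m\in I}v_m+O(n^{-1/3}).$$
Thus
$$\operatorname{av}_Iv_m=\frac1h\int_0^hv_{m(s/\lambda)}\,ds+O(\lambda n^{-1/3}).\tag{2.14}$$

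Moreover, $m(u)=n(1+u)+O(n^{2/3})$ for $u\le h/\lambda$. A piece of length $z\le(1+\eta)\lambda$ corresponds to the atom $m(u)e^{-m(u)z/\Sigma}$ of $\xi_{m(u)}$. The ratio of this atom to the position of the piece is $1+O(\lambda n^{-1/3})$, which lies in $[1/\rho,\rho]$ for large $n$. Hence
$$N_s^*(x/\rho)\le N_{m(s/\lambda)}(x)\le N_s^*(\rho x),\qquad x\le n^\eta/2 .$$

In case (a) we have $y_{m(s/\lambda)}\le n^\eta/2$, and so $v_{m(s/\lambda)}\le\rho^2f_s+n^{\eta-1/4}$. In case (b) there are at most $n^{3\eta}$ large pieces and $g$ is Lipschitz, so $|v_{m(s/\lambda)}-f_s|=O(n^{3\eta-1/4})=o(1)$. Combining these bounds with (2.11)–(2.14) proves the lemma. □

To apply Lemma 4, we reduce the windows to a small family. Suppose that $\ell$ is unbounded, and put $h_k=\min(\ell(2^k),k^{1/3})$. Let $\mathcal I_k$ consist of the intervals $[n,n')$ with duration in $[h_k,5h_k]$ and both endpoints in the grid $\{2^k+j\lceil2^k/k\rceil:0\le j\le3k\}$. Then $\#\mathcal I_k=O(kh_k)$, and Lemma 4 applies to all its members when $k$ is large. For $2^k\le n<2^{k+1}$ and any numbers $v_m\in[0,1]$,
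$$\min_{I\in\mathcal I_k}\operatorname{av}_Iv_m-O(1/h_k)\le\operatorname{av}_{J_n}v_m\le\max_{I\in\mathcal I_k}\operatorname{av}_Iv_m+O(1/h_k).\tag{2.15}$$

To see this, leave $J_n$ undivided if $\ell(n)\le4h_k$, and otherwise cut it into $\lfloor\ell(n)/(2h_k)\rfloor$ parts of equal length. Since $J_n\subset[n,2n]$, every part has duration in $[h_k,4h_k]$, and hence length at least $h_k2^k/k$. Moving its endpoints outwards to the grid enlarges it by a fraction $O(1/h_k)$ and produces a member of $\mathcal I_k$. This gives (2.15).

**Proof of Theorem 2.** If (L) fails, Lemma 3 with $K\ge\max(3,\varepsilon)$ shows that $T_m>\varepsilon$ throughout $J_{n+1}$ for infinitely many $n$. From now on assume (W) and (L).

For the lower bound we may suppose $\theta^*>0$. Let $0<\theta<\theta^*$ and $\theta\le1$. The function $\tilde\phi(t)e^{-\theta\ell(1/t)}$ is non-decreasing. So by (2.4), Lemma 2 applies with
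$$c_k=\delta\tilde\phi(4^{-k}),\qquad z_k=\theta\ell(4^k).$$
Choose $\delta$ so small that the bound (2.7) exceeds $\varepsilon$. Then, for infinitely many $n$, we have $T_m>\varepsilon$ throughout $[n,n+\theta n\ell(n)/\log n]$. If $\theta^*>1$, take $\theta=1$, so that this run covers $J_n$. If $\theta^*\le1$, then $\ell$ is unbounded and the run is a proportion $\theta-o(1)$ of $J_n$. Let $\theta\uparrow\theta^*$.

For the upper bound we may suppose $\theta^*<1$. If $\ell$ is bounded, then (R) holds and Theorem 1 applies. So let $\ell$ be unbounded, take $\theta^*<\theta_0<\theta<1$, and put $b_k=K\tilde\phi(2^{-k/2})$. By (W), $b_k\to0$. From (2.4), together with $\ell(2^k)\ge\ell(2^{k/2})$ and $\sum k\exp(-\theta_0k^{1/3})<\infty$, we get
$$\sum_kkb_ke^{-\theta_0h_k}<\infty.\tag{2.16}$$

Choose $\eta$ so small that $\kappa=1-6\eta$ satisfies $\kappa\theta>\theta_0$. Apply Lemma 4(a) with $b=b_k$ to each $I\in\mathcal I_k$. For large $k$, the sum of the bounds $\pi$ is at most
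$$Ckb_kh_k^2\exp(Cb_kh_k-\kappa\theta h_k)+Ckh_k2^{-\eta k}.$$
This is summable in $k$ by (2.16). By the Borel–Cantelli lemma and (2.15), almost surely
$$\operatorname{av}_{J_n}\min(1,H_m(b_k))\le\theta+o(1),\qquad2^k\le n<2^{k+1}.$$

Hence the proportion of $m\in J_n$ with $H_m(b_k)\ge1-b_k$ is at most $\theta+o(1)$. For the other $m\in J_n$, Lemma 1(a), (2.6) and (2.1) give $T_m\le CK^{-\gamma}+o(1)$. This is eventually less than $\varepsilon$ if $K$ is large. Letting $\theta\downarrow\theta^*$ proves (1.5) for fixed $\varepsilon$. By monotonicity in $\varepsilon$, it holds for all $\varepsilon$ simultaneously. □

**Proof of Theorem 3.** Suppose that $\ell(n)/\log\log n\to\infty$, so that $h_k/\log k\to\infty$. Fix $\eta$. Given $b$ and $\theta$, choose $\kappa$ in Lemma 4 so small that $C\kappa b\le\theta/2$. For $I\in\mathcal I_k$ we then have
$$\pi\le Ce^{-\kappa\theta h_k/2}+C2^{-\eta k},$$
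which remains summable in $k$ after multiplication by $kh_k$. Since $\theta$ is arbitrary, (2.15) shows that for fixed $g$ and $b\le1$, almost surely,
$$\operatorname{av}_{J_n}e^{-\xi_m(g)}\to Ee^{-\Pi(g)},\qquad\limsup_{n\to\infty}\operatorname{av}_{J_n}1\{H_m(b)\ge1\}\le C\sqrt b.\tag{2.17}$$

Fix a sample path on which (2.3) holds eventually, and on which (2.17) holds for all rational $b\le1$ and all compactly supported, piecewise linear $g\ge0$ with rational vertices. Any continuous $g\ge0$ with compact support lies between two such functions whose integrals are arbitrarily close. So the first relation in (2.17) extends to all these $g$. Convergence of Laplace functionals gives the first assertion of (a); see Kallenberg (2002, Theorem 16.16). The second follows because $mM_m-\log m\le v$ if and only if $\xi_m[0,e^{-v})=0$.

For (b), put $c_*=\tilde\phi(0+)^\gamma/q(1-)$ and
$$Z_B(\xi)=\|x^{-\gamma}(\xi[0,x)-x)\|_{(0,B]}.$$
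Because $\alpha>0$ or $r=\infty$, the functional $Z_B$ is finite and continuous at every simple point measure with no atom at $0$ or $B$. Also $Z_B(\Pi)\uparrow Z_\infty(\Pi)$, which is finite a.s. by the law of the iterated logarithm.

Let $T_{m,1}$, $T_{m,2}$ and $T_{m,3}$ be the statistic (1.2) restricted to $t<\frac12$, to $m(1-t)\in(0,B]$, and to $m(1-t)\in(B,m/2]$, respectively. Then $T_m^r=\sum_jT_{m,j}^r$, or $T_m=\max_jT_{m,j}$ if $r=\infty$.

In the present case (L) implies that $\phi$ satisfies (W), so $T_{m,1}\to0$ a.s. by (2.6). Next, $T_{m,2}=(c_*+o(1))Z_B(\xi_m)$, so by (a) its window laws converge to the law of $c_*Z_B(\Pi)$. Finally, by (2.5), $T_{m,3}\le Cb^{-\beta}B^{\beta-\gamma}+o(1)$ unless $H_m(b)\ge1$. Letting first $B\to\infty$ and then $b\downarrow0$, we obtain from (2.17)
$$\lim_{B\to\infty}\limsup_{n\to\infty}\operatorname{av}_{J_n}1\{T_{m,3}>\varepsilon\}=0\qquad\text{for every }\varepsilon>0 .$$
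The approximation theorem for weak convergence (Billingsley, 1999, Theorem 3.2) now gives (b).

Conversely, suppose that $\liminf\ell(n)/\log\log n<\infty$. Then $\ell(4^k)\le A\log k$ for some $A\ge1$ and infinitely many $k$. With $\theta=1/A$, these $k$ satisfy $\sum_{j\le k}je^{-\theta\ell(4^j)}\ge k/2$. So Lemma 2 applies with $z_k=\theta\ell(4^k)$ and any constant $c_k=\delta\in(0,\frac14]$.

Thus, almost surely, for each $\delta$ there are infinitely many $n$ for which a proportion at least $\theta/2$ of the $m\in J_n$ satisfy $\min_iX_{i,m}\le\delta$. For these $m$ we have $mM_m-\log m\ge\log(1/\delta)$ and, by Lemma 1(b), $T_m\ge C^{-1}(\tilde\phi(0+)/\delta)^\gamma$. Since $\theta$ does not depend on $\delta$, the window laws of $mM_m-\log m$ are not tight, and in case (b) neither are those of $T_m$. The first of these facts also rules out the Poisson limit. □

**Proof of Corollary 1.** Take $\ell=\log$, so that $J_n=\{n,\dots,2n\}$ and $\theta^*=0$. If the averages of a bounded sequence over $J_n$ converge, then its arithmetic means converge to the same limit, as one sees by cutting $[1,n]$ at $n/2,n/4,\dots$. So (b) follows from Theorem 3(a), and the sufficiency in (a) follows from Theorem 2.

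If (L) fails, Lemma 3 gives upper density at least $1-1/K$ for every large $K$, hence upper density one. If (L) holds and (W) fails, there are two cases. When $\alpha=0$ and $r<\infty$, we have $T_n=\infty$ for all $n$. Otherwise $\tilde\phi(0+)>0$, and Theorem 3(b) applies with a limit that is almost surely positive. In either case $\{n:T_n>\varepsilon\}$ has positive lower density for small $\varepsilon$. □
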